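\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{phase}{Phase}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}

\title{An Elementary Proof of Global Convergence of\\ Federated Learning for Mixed Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Su, Xu and Yang that a two-phase federated algorithm learns a mixture of $k$ regression models from an arbitrary starting point, even when some clients hold very few data points. We give a short proof based on scalar concentration inequalities and a net of the sphere. The original proof controls clustering errors through VC dimension, real algebraic geometry and chaining. We replace these by a margin at the true models and one operator norm bound over all subsets of clients. The resulting estimation error is at most the original one, up to a constant, and carries no penalty for unbalanced data. The theorem's assertion about individual clients needs a correction in how a client selects its model; we prove the corrected assertion with the original error and probability.
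\end{abstract}

\section{Introduction}
\label{sec:intro}

In federated learning (FL) \cite{MMR17}, many clients train models together while their data stay local. When the clients fall into unknown groups, the groups and their models have to be learned at the same time. Mixed regression is the basic statistical model of this task: all data of a client come from one of $k$ regression models in $\R^d$.

Su, Xu and Yang \cite{SXY22} proved global convergence for a two-phase algorithm in this model. The first phase finds coarse estimates by moment descent on a few anchor clients. The second alternates between labeling the clients and running FedAvg \cite{MMR17} or FedProx \cite{LSZ20}. Every round of the second phase reuses all the data, so the clustering error must be controlled for all nearby models at once. They do so by bounding a VC dimension with the Milnor--Thom theorem, and then applying symmetrization, Dudley's integral and McDiarmid's inequality. A further bound on the features of small sets of clients converts clustering error into estimation error.

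In this work we show that a bound of the last kind, in a suitable form, controls the clustering error as well. Let $X_i$ be the feature matrix of client $i$, with $n_i$ rows, and let $X_S$ stack the $N_S$ rows held by a set $S$ of clients. A Chernoff bound gives $\norm{X_S}^2\lesssim N_S+D$ for all $S$ simultaneously, where $D=d+\sum_i e^{-c_0n_i}$. A client whose data clearly favor its true model can be mislabeled only if some model error $h$ satisfies $\norm{X_ih}>\mu\sqrt{n_i}$, for a constant $\mu$. The set $B$ of clients with this property obeys
\[
\mu^2N_B\le\norm{X_Bh}^2\lesssim\norm{h}^2(N_B+D).
\]
Hence $N_B\le D$ whenever $\norm h$ is below a constant. This deduction is deterministic, so $h$ may depend on the data in any way.

\paragraph{Contributions}
\begin{itemize}
\item We prove the global error bound of \cite{SXY22} without empirical process theory. The hypotheses are weaker, a logarithmic factor disappears, and so does the dependence on the skewness of the data partition (Theorems~\ref{thm:local} and~\ref{thm:main}).
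\item We analyze the first phase as gradient descent with a bounded error in the gradient. This needs no matrix Bernstein inequality and no case analysis over eigengaps, and it saves a factor $k$ in the number of orthogonal iterations (Theorem~\ref{thm:coarse}).
\end{itemize}

No result of \cite{SXY22} is used. Two parts of the original statement need repair. The sign of the descent direction in the first phase has to be specified (Remark~\ref{rmk:coarse}). Also, the guarantee for an individual client is false under one of the two definitions of the client's estimate given there, and its proof has a gap under the other. We prove that guarantee for every client when the label is taken from the first phase. For the label of the last round, we prove it only under a lower bound on $n_i$ (Remark~\ref{rmk:client}).

\section{Related Work}
\label{sec:related}

\noindent{\bf Clustered Federated Learning:}
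The algorithm and the theorem studied here are those of \cite{SXY22}, and we know of no other proof. We keep their decomposition of the error in one round, which builds on the description of local updates in \cite{SXY21}. Earlier, \cite{GCYR20} analyzed a similar alternating scheme from a good initialization, with fresh data in each round. A well-initialized federated EM algorithm for Gaussian data is studied in \cite{TCK24}.

\medskip\noindent{\bf Lloyd-Type Algorithms:}
Separating the points that are ambiguous at the true parameters from those misled by the current estimate is a standard idea in the analysis of $k$-means \cite{KK10,LZ16}; a general framework is given in \cite{GZ22}. The misled points are counted through a spectral norm in \cite{KK10}, and through the number of large projections in any one direction in \cite{AV18}. Operator norm bounds over subsets of rows appear in robust regression \cite{BJK15} and in \cite{SXY22}. We combine these ideas for clients of unequal sizes.

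\medskip\noindent{\bf Subspace Estimation:}
Moment descent goes back to \cite{LL18}, and estimating a subspace from clients with two data points to \cite{KSS20}. The gradient descent viewpoint and the truncation of residuals are used for a different algorithm in \cite{JSK23}. Lemma~\ref{lmm:oi} is a short version of the known gap-free analysis of randomized subspace iteration \cite{RST09,HMT11}; see also \cite[Section 4.3]{Woo14}.

\section{Problem Formulation}
\label{sec:model}

We work in the model of \cite{SXY22}. A parameter server (PS) communicates with $M$ independent clients. Client $i$ holds a fixed number $n_i\ge1$ of data points, and $N=\sum_in_i$. It has a hidden label $z_i\in[k]$, where $k\ge2$ and $\Prob(z_i=j)=p_j$, and it observes $X_i\in\R^{n_i\times d}$ and
\[
y_i=X_i\theta^*_{z_i}+\zeta_i .
\]
The rows $x_{ia}$ of $X_i$ are the feature vectors, after any feature map has been applied. Given $z_i=j$, the rows and the noise entries $\zeta_{ia}$ are mutually independent, though not necessarily identically distributed. They are sub-Gaussian with a constant $L\ge1$:
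\begin{gather*}
\E[x_{ia}x_{ia}^\top]=\Sigma_j,\qquad \alpha I\preceq\Sigma_j\preceq\beta I,\qquad
\norm{\ip{x_{ia}}{u}}_{\psi_2}\le L\norm u\quad\text{for all }u\in\R^d,\\
\E\zeta_{ia}=0,\qquad \E\zeta_{ia}^2\le\sigma^2,\qquad \norm{\zeta_{ia}}_{\psi_2}\le L\sigma ,
\end{gather*}
where $\sigma>0$. Let $\norm{\theta_j^*}\le R$ for all $j$, and put $\Delta=\min_{j\ne l}\norm{\theta_j^*-\theta_l^*}$ and $p_{\min}=\min_jp_j$. As in \cite{SXY22}, $\alpha,\beta=\Theta(1)$ and $\sigma/\Delta,R/\Delta=O(1)$. The error of $\theta=(\theta_1,\dots,\theta_k)$ is
\[
\dist(\theta,\theta^*)=\min_{\pi}\max_{j\in[k]}\norm{\theta_{\pi(j)}-\theta_j^*},
\]
where $\pi$ ranges over the permutations of $[k]$.

\medskip\noindent{\bf Notations:}
We write $\norm\cdot$ for the Euclidean and operator norms; the $\psi_1$ and $\psi_2$ norms are recalled in Appendix~\ref{app:tools}. For $S\subseteq[M]$, let $N_S=\sum_{i\in S}n_i$, and let $X_S$ and $\zeta_S$ stack $X_i$ and $\zeta_i$ over $i\in S$. Put $I_j=\{i:z_i=j\}$, $N_j=N_{I_j}$ and $\rho=\min_jN_j/N$. Positive constants, including those hidden in $\lesssim$ and $O(\cdot)$, depend only on $\alpha,\beta,L$ and the bounds on $\sigma/\Delta$ and $R/\Delta$. Unnumbered constants $c$ and $C$ may change from line to line.

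\section{Main Results}
\label{sec:main}

We describe the two phases, give a guarantee for each, and combine them in Section~\ref{sec:global}. Both phases commute with a common rescaling of the responses and the models. All proofs, and the lemmas and proposition they use, therefore take $\Delta=1$, so that $\sigma,R\lesssim1$.

\subsection{Federated moment descent}
\label{sec:coarse}

Define $f_{ia}(\vartheta)=(y_{ia}-\ip{x_{ia}}{\vartheta})x_{ia}$. For a client in cluster $j$, its mean is $\Sigma_j(\theta_j^*-\vartheta)$, the negative gradient of that cluster's population loss.

\emph{Orthogonal iteration} on a matrix $\Psi$ starts from a uniformly random matrix $Q$ with orthonormal columns. Each step replaces $Q$ by the orthonormal factor in a QR decomposition of $\Psi Q$. With one column, this is power iteration. An \emph{anchor} client is one with at least $2\ell T$ data points.

\begin{phase}[FedMD]
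\label{phase:one}
The PS picks a set $H$ of $n_H$ anchor clients at random and sets $\vartheta_{i,0}=\theta_0$ for $i\in H$. For $t=0,\dots,T-1$, it picks a set $\calS_t$ of $m$ new clients outside $H$, each with at least two data points. These choices do not depend on the data. For every $i\in H$:
\begin{enumerate}
\item Let $Y=\frac1m\sum_{i'\in\calS_t}f_{i'1}(\vartheta_{i,t})f_{i'2}(\vartheta_{i,t})^\top$. Compute $\hat U\in\R^{d\times k}$ by $T_1/2$ steps of orthogonal iteration on $YY^\top$, which take $T_1$ rounds of communication.\footnote{This presumes $k\le d$. If $k>d$, take $\hat U=I_d$; the projection error in the proof is then zero.}
\item Let $w_1,\dots,w_{2\ell}$ be the vectors $\hat U^\top f_{ia}(\vartheta_{i,t})$ for $2\ell$ unused data points of client $i$. Let $\bar w$ be their average and $A=\frac1\ell\sum_{a=1}^\ell w_aw_{\ell+a}^\top$. Compute a unit vector $\hat v$ by $T_2$ steps of power iteration on $AA^\top$, and choose its sign so that $\ip{\hat v}{\bar w}\ge0$.
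\item With $\hat\sigma=\norm{A^\top\hat v}^{1/2}$ and $\lambda=\alpha/(2\beta^2)$, set
$\vartheta_{i,t+1}=\vartheta_{i,t}+\lambda\,\ind{\hat\sigma>\epsilon\Delta}\,\hat\sigma\hat U\hat v$.
\end{enumerate}
Finally, the PS groups together the anchors whose estimates $\vartheta_{i,T}$ are closer than $\Delta/2$. The output $\theta_T$ is the list of group averages.
\end{phase}

\begin{theorem}
\label{thm:coarse}
For every $\epsilon\in(0,\alpha/12)$ there is a constant $C_\epsilon$ with the following property. Suppose that
\[
m\ge C_\epsilon\frac{d\log^3N}{p_{\min}^2},\quad \ell\ge C_\epsilon k\log^3N,\quad T\ge C_\epsilon,\quad T_1,T_2\ge36\log N,\quad n_H\ge\frac{11\log N}{p_{\min}} .
\]
Fix any $\theta_0$ with $\norm{\theta_0}\le R$. With probability at least $1-N^{-9}$, the groups formed in Phase~\ref{phase:one} are the $k$ nonempty sets $H\cap I_j$, and every $i\in H$ satisfies $\norm{\vartheta_{i,T}-\theta^*_{z_i}}\le3\epsilon\Delta/\alpha$. In particular, $\dist(\theta_T,\theta^*)\le3\epsilon\Delta/\alpha$.
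\end{theorem}

The proof is in Appendix~\ref{app:coarse}.

\begin{remark}[Comparison to previous work]
\label{rmk:coarse}
The sample sizes $m=p_{\min}^{-2}\tilde\Omega(d)$ and $\ell=\tilde\Omega(k)$ are those of \cite{SXY22}, while their requirement $T_1\gtrsim k\log(Nd)$ is relaxed. Constant factors in $n_H$ and in the radius also arise in their proof, although their statement omits them. Power iteration determines $\hat v$ only up to sign. The analysis in \cite{SXY22} takes the sign to point downhill without giving a rule, and Step~2 supplies one from the same data.
\end{remark}

\subsection{FedX+clustering}
\label{sec:local}

\begin{phase}[FedX+clustering]
\label{phase:two}
For $t=T+1,\dots,T+T'$, the PS sends $\theta_{t-1}=(\theta_{1,t-1},\dots,\theta_{k,t-1})$ to every client.
\begin{enumerate}
\item Client $i$ picks a label, with ties broken arbitrarily:
\begin{equation}
\label{eq:label}
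z_{i,t}\in\arg\min_{j\in[k]}\norm{y_i-X_i\theta_{j,t-1}} .
\end{equation}
\item It updates only the model $j=z_{i,t}$, using the loss $\mathcal L_i(\vartheta)=\frac1{2n_i}\norm{y_i-X_i\vartheta}^2$. Under FedAvg it takes $s$ gradient steps of size $\eta$ from $\theta_{j,t-1}$. Under FedProx it minimizes $\mathcal L_i(\vartheta)+\frac1{2\eta}\norm{\vartheta-\theta_{j,t-1}}^2$.
\item The PS averages the clients' lists of $k$ models with weights $n_i/N$ to obtain $\theta_t$.
\end{enumerate}
The output is $\hat\theta=\theta_{T+T'}$.
\end{phase}

For FedProx, put $s=1$. Following \cite{SXY21,SXY22}, let
\[
\gamma=\eta\max_i\frac{\norm{X_i}^2}{n_i},\qquad
\kappa=\frac{\gamma s}{1-(1-\gamma)^s}\ \text{ (FedAvg)},\qquad \kappa=1+\gamma\ \text{ (FedProx)}.
\]
We assume $\gamma<1$, so that $\kappa\ge1$. The step size may depend on the features but not on the noise. Since $\gamma,\kappa,\rho$ are random, the failure probabilities below refer to the event that the hypotheses on them hold and the conclusion does not.

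Section~\ref{sec:analysis} fixes two constants $c_0\in(0,1/8]$ and $\epsilon_0\in(0,1/6]$. Define
\[
D=d+\sum_{i=1}^Me^{-c_0n_i},\qquad \omega=\sqrt{\frac dN}+\frac{kD}N,\qquad r=\frac{\alpha s\eta\rho}{4\kappa}.
\]

\begin{theorem}
\label{thm:local}
Suppose that $\omega\le c_1\rho/\kappa$ for a sufficiently small constant $c_1$. With probability at least $1-Cke^{-d}$, we have $r\le1/2$ and
\begin{equation}
\label{eq:contraction}
\dist(\theta_t,\theta^*)\le(1-r)\dist(\theta_{t-1},\theta^*)+Cs\eta\sigma\omega\le\epsilon_0\Delta ,
\end{equation}
simultaneously for all $t>T$ and all $\theta_T$ with $\dist(\theta_T,\theta^*)\le\epsilon_0\Delta$. The same permutation attains $\dist(\theta_t,\theta^*)$ for all $t\ge T$.
\end{theorem}

\subsubsection{Analysis of global iterations}
\label{sec:analysis}

We condition on the true labels and consider one round. Denote its input by $\theta$, its output by $\theta^+$ and its labels by $z_i^+$. Index the models so that the optimal permutation for $\theta$ is the identity, and put
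\[
h_j=\theta_j-\theta_j^*,\qquad \delta=\max_j\norm{h_j}.
\]
The first lemma records the form of a local update. It is due to \cite{SXY21,SXY22} and is proved in Appendix~\ref{app:iteration}.

\begin{lemma}
\label{lmm:iteration}
There are symmetric matrices $P_i$, determined by $X_i$, $\eta$ and $s$, such that
\[
\theta_j^+=\theta_j+\frac\eta N\sum_{i:z_i^+=j}X_i^\top P_i(y_i-X_i\theta_j),\qquad
\frac s\kappa I\preceq P_i\preceq sI,\qquad \eta X_i^\top P_iX_i\preceq n_iI .
\]
\end{lemma}

Adding and subtracting the update with the true labels gives
\begin{equation}
\label{eq:evolution}
\theta_j^+-\theta_j^*=(I-K_j)h_j+\frac\eta N\sum_{i\in I_j}X_i^\top P_i\zeta_i+\frac\eta NE_j,
\end{equation}
where
\[
K_j=\frac\eta N\sum_{i\in I_j}X_i^\top P_iX_i,\qquad
E_j=\sum_{i=1}^M\big(\ind{z_i^+=j}-\ind{z_i=j}\big)X_i^\top P_i(y_i-X_i\theta_j).
\]
Neither $K_j$ nor the noise sum involves the estimated labels, and both are handled in Appendix~\ref{app:convergence}. The difficulty lies in $E_j$, which we now bound in full.

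Given a constant $\mu>0$, call client $i$ \emph{clear} if
\[
\norm{y_i-X_i\theta_l^*}>\norm{\zeta_i}+2\mu\sqrt{n_i}\qquad\text{for all }l\ne z_i .
\]
Let $\calA$ be the set of clients that are not clear. It does not depend on $\theta$. We have
\begin{equation}
\label{eq:correct}
i\notin\calA\ \text{ and }\ \max_j\norm{X_ih_j}\le\mu\sqrt{n_i}\quad\Longrightarrow\quad z_i^+=z_i ,
\end{equation}
because the triangle inequality then gives $\norm{y_i-X_i\theta_l}>\norm{\zeta_i}+\mu\sqrt{n_i}\ge\norm{y_i-X_i\theta_{z_i}}$ for $l\ne z_i$.

\begin{lemma}
\label{lmm:margin}
There are constants $\mu\in(0,1]$ and $c_0\in(0,1/8]$ such that $\Prob(i\in\calA)\le2ke^{-2c_0n_i}$ for every $i$.
\end{lemma}

\begin{proof}
Each $V_l=\norm{y_i-X_i\theta_l^*}^2/n_i$ is an average of $n_i$ independent variables of $\psi_1$ norm $O(1)$. Let $v=\E V_{z_i}\le\sigma^2$. The noise is centered and independent of the features, so $\E V_l\ge v+\alpha$ for $l\ne z_i$. By Bernstein's inequality, $|V_l-\E V_l|<\alpha/3$ for all $l\in[k]$, except with probability $2ke^{-2c_0n_i}$. In that case, for $l\ne z_i$,
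\[
\sqrt{V_l}-\sqrt{V_{z_i}}>\sqrt{v+2\alpha/3}-\sqrt{v+\alpha/3}\ge\frac{\alpha}{6\sqrt{\sigma^2+\alpha}} .
\]
Since $\sigma\lesssim1$, the right side is at least $2\mu$ for a constant $\mu\in(0,1]$.
\end{proof}

We fix these constants and set $\epsilon_0=\mu/(6L)$.

\begin{lemma}
\label{lmm:subsets}
With probability at least $1-3e^{-d}$, we have $N_\calA\le2kD/c_0$ and
\begin{equation}
\label{eq:subsets}
\norm{X_S}^2\le16L^2(N_S+D),\qquad \norm{\zeta_S}^2\le2L^2\sigma^2(N_S+D)\qquad\text{for all }S\subseteq[M].
\end{equation}
\end{lemma}

\begin{proof}
If $W_1,\dots,W_M$ are independent with values in $[-\infty,\infty)$, then
\[
\E\sum_{S\subseteq[M]}\exp\Big(\sum_{i\in S}W_i\Big)=\prod_i\big(1+\E e^{W_i}\big)\le\exp\Big(\sum_i\E e^{W_i}\Big).
\]
So by Markov's inequality, with probability at least $1-e^{-t}$,
\begin{equation}
\label{eq:chernoff}
\sum_{i\in S}W_i\le t+\sum_{i=1}^M\E e^{W_i}\qquad\text{for all }S\subseteq[M].
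\end{equation}
We apply this three times. For a unit vector $u$, the definition of the $\psi_2$ norm gives
\begin{equation}
\label{eq:mgf}
\E\exp\big(\norm{X_iu}^2/L^2-2n_i\big)\le(2/e^2)^{n_i}\le e^{-n_i}.
\end{equation}
Take $W_i=\norm{X_iu}^2/L^2-2n_i$ and $t=4d$, for each of the at most $9^d\le e^{3d}$ points $u$ of the net $\calN_d$ in Appendix~\ref{app:tools}. With probability at least $1-e^{-d}$, every $S$ then satisfies
\[
\norm{X_S}^2\le4\max_{u\in\calN_d}\norm{X_Su}^2\le4L^2(2N_S+4D).
\]
The choice $W_i=\norm{\zeta_i}^2/(L\sigma)^2-2n_i$ with $t=d$ bounds $\norm{\zeta_S}$ in the same way, with no net.

Finally, take $W_i=c_0n_i$ if $i\in\calA$ and $W_i=-\infty$ otherwise. Lemma~\ref{lmm:margin} gives $\E e^{W_i}\le2ke^{-c_0n_i}$, so \eqref{eq:chernoff} with $t=d$ and $S=\calA$ yields $c_0N_\calA\le2kD$.
\end{proof}

\begin{lemma}
\label{lmm:clustering}
On the event of Lemma~\ref{lmm:subsets}, the following holds for every $\theta$ with $\delta\le\epsilon_0$. The set $S=\{i:z_i^+\ne z_i\}$ has $N_S\lesssim kD$, and $\norm{E_j}\lesssim skD(\sigma+\delta)$ for all $j\in[k]$.
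\end{lemma}

\begin{proof}
Let $B_j=\{i:\norm{X_ih_j}>\mu\sqrt{n_i}\}$. By \eqref{eq:subsets} and the choice of $\epsilon_0$,
\[
\mu^2N_{B_j}\le\norm{X_{B_j}h_j}^2\le16L^2\epsilon_0^2(N_{B_j}+D)\le\frac{\mu^2}2(N_{B_j}+D),
\]
so $N_{B_j}\le D$. By \eqref{eq:correct}, $S\subseteq\calA\cup B_1\cup\dots\cup B_k$. Hence $N_S\lesssim kD$.

A client contributes to $E_j$ only if $i\in S$ and $j\in\{z_i,z_i^+\}$. In both cases, since $z_i^+$ minimizes the residual,
\[
\norm{y_i-X_i\theta_j}\le\norm{y_i-X_i\theta_{z_i}}=\norm{\zeta_i-X_ih_{z_i}} .
\]
Thus $E_j=X_S^\top w$ for a vector $w$ with
\[
\norm w^2\le2s^2\Big(\norm{\zeta_S}^2+\sum_{l=1}^k\norm{X_{S\cap I_l}h_l}^2\Big)\lesssim s^2(\sigma^2+\delta^2)(N_S+kD),
\]
by $\norm{P_i}\le s$ and \eqref{eq:subsets}. The claim follows because $N_S\lesssim kD$ and $\norm{X_S}^2\lesssim kD$.
\end{proof}

\subsection{Global convergence}
\label{sec:global}

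The error bound of \cite{SXY22} is expressed through
\[
\nu=\frac1N\sum_{i=1}^Mn_ip_e(n_i)+C_0\sqrt{\frac{dk\log k}M\big(\chi^2(n)+1\big)},\qquad
p_e(n_i)=4ke^{-c_0n_i(1\wedge\Delta^2/\sigma^2)^2}.
\]
Here $\chi^2(n)=M\sum_in_i^2/N^2-1$ is the $\chi^2$-divergence of the data partition from the uniform one. The two constants are unspecified there. We take $c_0$ from Lemma~\ref{lmm:margin} and allow any $C_0\ge1$.

Client $i$ estimates its own model by $\hat\theta_{\hat z_i}$. For $i\in H$, the label $\hat z_i$ is the group that client $i$ joined in Phase~\ref{phase:one}. For $i\notin H$, it is given by rule \eqref{eq:label} applied to $\theta_T$ and to the local data points not used in Phase~\ref{phase:one}. For a client that took no part in that phase, $\hat z_i$ is simply $z_{i,T+1}$. No extra data or communication is needed.

\begin{theorem}
\label{thm:main}
Run Phase~\ref{phase:one} from any $\theta_0$ with $\norm{\theta_0}\le R$, under the conditions of Theorem~\ref{thm:coarse} with a constant $\epsilon\le\alpha\epsilon_0/3$; thus $T=\Theta(1)$ suffices. Then run Phase~\ref{phase:two} for $T'\ge\frac{4\kappa}{\alpha s\eta\rho}\log\frac{\Delta}{\sigma\nu}$ rounds. Suppose that $\nu\le c_2\rho/\kappa$ for a sufficiently small constant $c_2\le1$. There is an event $\calE$ of probability at least $1-N^{-9}-Cke^{-d}$ such that:
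\begin{enumerate}
\item[(a)] On $\calE$,
\[
\dist(\hat\theta,\theta^*)\lesssim\frac{\sigma\kappa}\rho\,\nu\le\frac{\sigma\kappa}\rho\,\nu\log\frac e\nu .
\]
\item[(b)] For each client $i$, we have $\norm{\hat\theta_{\hat z_i}-\theta^*_{z_i}}\lesssim\sigma\kappa\nu/\rho$ on $\calE$, outside an event of probability at most $p_e(n_i)$.
\item[(c)] If $n_i\ge Cd(\kappa\nu/\rho)^2$, then (b) also holds with the last label $z_{i,T+T'}$ in place of $\hat z_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\sum_in_i^2\ge N$, the second term of $\nu$ is at least $\sqrt{dk(\log2)/N}$. As $\nu\le1$, both $\sqrt{d/N}$ and $kd/N$ are $O(\nu)$. Also $ke^{-c_0n_i}\le n_ip_e(n_i)$. Therefore $\omega\lesssim\nu$, and Theorem~\ref{thm:local} applies.

Let $\calE$ be the intersection of the events in Theorems~\ref{thm:coarse} and~\ref{thm:local}. The latter theorem is uniform in $\theta_T$, so it covers the output of Phase~\ref{phase:one}. Iterating \eqref{eq:contraction} gives
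\begin{equation}
\label{eq:all-t}
\dist(\theta_t,\theta^*)\le\epsilon_0\Delta(1-r)^{t-T}+C\frac{\sigma\kappa}\rho\,\omega\qquad\text{for all }t\ge T .
\end{equation}
Since $\Delta e^{-rT'}\le\sigma\nu$ and $r\le1/2$, the right side is $O(\sigma\kappa\nu/\rho)$ for $t\ge T+T'-1$. This proves (a).

One permutation matches all the iterates to $\theta^*$, so (b) and (c) only require the label to be correct. For $i\in H$, the label $\hat z_i$ is correct on $\calE$. A client $i\notin H$ has at least $n_i-2$ unused data points, and given the true labels these are independent of $\theta_T$. By Lemma~\ref{lmm:client}(a) in Appendix~\ref{app:client}, the probability that $\dist(\theta_T,\theta^*)\le\epsilon_0$ and $\hat z_i$ is wrong is at most $3ke^{-c_0(n_i-2)}$. This is at most $p_e(n_i)$ because $c_0\le1/8$, which proves (b).

Under the condition of (c), \eqref{eq:contraction} and \eqref{eq:all-t} give $\dist(\theta_{T+T'-1},\theta^*)\le\epsilon_0(1\wedge\sqrt{n_i/d})$. Lemma~\ref{lmm:client}(b) completes the proof.
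\end{proof}

\begin{remark}[Comparison to previous work]
Part (a) contains the global error bound of \cite[Section 4.3]{SXY22}. That bound assumes $\nu\log(e/\nu)\lesssim\rho/\kappa$, together with $\eta\lesssim1/s$ and $N_j\gtrsim d$. The number of rounds is written there with $\log(\Delta/\nu)$, and \eqref{eq:all-t} shows that this is enough when $\sigma\gtrsim1$. For small $\sigma$ the count has to involve $\sigma$, since the target error vanishes with it.

Unlike $\nu$, the quantity $\omega$ in \eqref{eq:all-t} does not involve $\chi^2(n)$. For example, if one client holds half of the data, then $\nu\gtrsim\sqrt{dk}$, whereas $\omega$ can be arbitrarily small.
\end{remark}

\begin{remark}[The estimate of an individual client]
\label{rmk:client}
Two definitions of a client's estimate appear in \cite{SXY22}. The main text uses the client's locally updated model, and for it the stated bound fails. Take two equally likely clusters, $\sigma=\Delta=1$, features uniform on $\{\pm1\}^d$, standard Gaussian noise, and FedAvg with $s=1$ and $\eta=1/(2d)$. Let $n^2$ clients hold $n$ points each, with $d$ large but fixed and $n\to\infty$. Then $\nu\log(e/\nu)=O(n^{-1}\log n)$. By \eqref{eq:all-t} and part (c), the local model has error $\frac\eta nX_i^\top\zeta_i+O(1/n)$ with high probability, and this is of order $n^{-1/2}$.

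The appendix of \cite{SXY22} uses the global model indexed by the last label $z_{i,T+T'}$. Its argument applies an error probability for a fixed $\theta$ to an iterate that depends on the client's own data. Part (b) restores the independence that this step needs, and obtains the stated error and probability for every client. Part (c) covers the last label when $n_i\gtrsim d(\kappa\nu/\rho)^2$. We do not prove the last-label version for smaller clients, and we do not know whether it is true. The global bound (a) is unaffected.
\end{remark}

\appendix

\section{Coarse estimation}
\label{app:coarse}

\subsection{Subspace estimation via orthogonal iteration}

\begin{lemma}
\label{lmm:oi}
Let $k'\le d'\le N$ and $N\ge2$. Fix $W\in\R^{d'\times d'}$ and $G\in\R^{d'\times k'}$ with $\norm{W-GG^\top}\le\xi$. Let $Q\in\R^{d'\times k'}$ result from $q\ge18\log N$ steps of orthogonal iteration on $WW^\top$. Then $\norm{(I-QQ^\top)G}^2\le3\xi$ with probability at least $1-N^{-12}$.
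\end{lemma}

\begin{proof}
Let $B=(WW^\top)^q$, and let $U$ consist of the top $k'$ left singular vectors of $W$. Since $GG^\top$ has rank at most $k'$, the other singular values of $W$ are at most $\xi$. Hence $\norm{(I-UU^\top)B}\le\xi^{2q}$.

Generate the starting matrix by orthonormalizing a standard Gaussian matrix $\Omega\in\R^{d'\times k'}$. Then the range of $Q$ contains that of $B\Omega$. The square matrix $\Omega^\top U$ is standard Gaussian. The norm of a row of its inverse is the reciprocal of the distance from one of its columns to the span of the others, and this distance has the law of $|\mathsf N(0,1)|$. So $\norm{(\Omega^\top U)^{-1}}\le N^{15}$ except with probability $N^{-13}$. Markov's inequality for $\norm\Omega_F^2$ gives $\norm\Omega\le N^8$ except with probability $N^{-14}$. Assume both bounds.

Let $v$ be a unit vector with $Q^\top v=0$, and put $w=(I-UU^\top)Bv$. From $\Omega^\top Bv=0$ we get $U^\top Bv=-(\Omega^\top U)^{-1}\Omega^\top w$. By Jensen's inequality in an eigenbasis of $WW^\top$,
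\[
\norm{W^\top v}^{2q}\le v^\top Bv\le\norm{Bv}\le(1+N^{23})\norm w\le(2\xi)^{2q}.
\]
Therefore $\norm{G^\top v}^2\le v^\top Wv+\xi\le3\xi$. Taking the supremum over $v$ proves the lemma.
\end{proof}

\subsection{Moment descent as inexact gradient descent}

\begin{proposition}
\label{prop:step}
Assume the conditions of Theorem~\ref{thm:coarse}, and fix $i\in H$ and $t<T$. Condition on $z_i$ and on everything drawn before iteration $t$. If $\norm{\vartheta_{i,t}}\le3R+1$, then with probability at least $1-5N^{-12}$,
\[
\norm{\hat\sigma\hat U\hat v-\Sigma_{z_i}(\theta^*_{z_i}-\vartheta_{i,t})}\le\epsilon .
\]
\end{proposition}

\begin{proof}
Put $\tau=\epsilon/7$, $g_j=\Sigma_j(\theta_j^*-\vartheta_{i,t})$, $g=g_{z_i}$ and $w=\hat U^\top g$. Let $G$ have columns $\sqrt{p_j}\,g_j$. Two data points of a client are independent given its label. Hence $\E Y=GG^\top$ and, given $\hat U$, $\E A=ww^\top$ and $\E\bar w=w$. We first show that each of the bounds
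\begin{equation}
\label{eq:three}
\norm{Y-GG^\top}\le p_{\min}\tau^2,\qquad \norm{A-ww^\top}\le\tau^2,\qquad \norm{\bar w-w}\le\tau
\end{equation}
fails with probability at most $N^{-12}$.

The $m$ independent summands of $Y$ have the form $Z=\varrho\varrho'xx'^\top$, where the residuals $\varrho,\varrho'$ have $\psi_2$ norm $O(1)$. Let $Z^\circ=Z\,\ind{|\varrho\varrho'|\le C\log N}$, with $C$ so large that $\Prob(Z\ne Z^\circ)\le N^{-14}$. For unit vectors $u,v$,
\[
\norm{u^\top Z^\circ v}_{\psi_1}\lesssim\log N,\qquad
|\E\,u^\top(Z-Z^\circ)v|\le\big(\E(u^\top Zv)^2\big)^{1/2}N^{-7}\lesssim N^{-7},
\]
by the Cauchy--Schwarz and H\"older inequalities. Since $N\ge m$, this bias is at most $p_{\min}\tau^2/2$ when $C_\epsilon$ is large. Applying \eqref{eq:bernstein-net} to the matrices $Z^\circ$, the first bound in \eqref{eq:three} fails with probability at most
\[
mN^{-14}+2\cdot9^{2d}\exp\big(-c\,mp_{\min}^2\tau^4/\log^2N\big)\le N^{-12}.
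\]
Given $\hat U$, the second bound follows in the same way, with $(x,m,d,p_{\min})$ replaced by $(\hat U^\top x,\ell,k,1)$. The third follows directly from \eqref{eq:bernstein-net}, as $\norm{\ip u{w_a}}_{\psi_1}\lesssim1$ for unit $u$.

Since $d,k\le N$, we may apply Lemma~\ref{lmm:oi} to $(Y,G)$ and to $(A,w)$. Write $b=\ip{\hat v}w$. Outside a further probability $2N^{-12}$,
\[
\norm{g-\hat Uw}^2\le3\tau^2,\qquad \norm{w-b\hat v}^2\le3\tau^2 .
\]
By orthogonality, $\norm{g-b\hat U\hat v}\le\sqrt6\,\tau$.

It remains to compare $\hat\sigma$ with $b$. By \eqref{eq:three}, $\hat\sigma^2$ is within $\tau^2$ of $|b|\norm w$, and $b^2\le|b|\norm w\le\norm w^2\le b^2+3\tau^2$. So $|\hat\sigma^2-b^2|\le4\tau^2$, which gives $\big|\hat\sigma-|b|\big|\le2\tau$. The sign rule and \eqref{eq:three} give $b\ge-\tau$, and thus $|\hat\sigma-b|\le4\tau$. Altogether $\norm{\hat\sigma\hat U\hat v-g}\le(4+\sqrt6)\tau\le\epsilon$.
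\end{proof}

\subsection{Proof of Theorem~\ref{thm:coarse}}

Every pair $(i,t)$ uses new data points, so there are at most $N$ pairs. Outside an event of probability $5N^{-11}$, the conclusion of Proposition~\ref{prop:step} therefore holds for every pair with $\norm{\vartheta_{i,t}}\le3R+1$. The indicator in Step~3 changes $\hat\sigma\hat U\hat v$ by at most $\epsilon$. For such a pair,
\[
\norm{\vartheta_{i,t+1}-\theta^*_{z_i}}\le\norm{(I-\lambda\Sigma_{z_i})(\vartheta_{i,t}-\theta^*_{z_i})}+2\lambda\epsilon
\le(1-\lambda\alpha)\norm{\vartheta_{i,t}-\theta^*_{z_i}}+2\lambda\epsilon .
\]
By induction,
\[
\norm{\vartheta_{i,t}-\theta^*_{z_i}}\le2R(1-\lambda\alpha)^t+2\epsilon/\alpha ,
\]
since this bound keeps $\norm{\vartheta_{i,t}}\le3R+1$. At $t=T\ge C_\epsilon$ it is at most $3\epsilon/\alpha<1/4$.

Two anchors thus end up closer than $1/2$ exactly when they have the same label. Some cluster misses $H$ with probability at most $ke^{-n_Hp_{\min}}\le N^{-10}$. Otherwise there are $k$ groups, and by convexity each group average is within $3\epsilon/\alpha$ of its true model. The total failure probability is at most $5N^{-11}+N^{-10}\le N^{-9}$. \qed

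\section{Proofs for Sections~\ref{sec:local} and~\ref{sec:global}}

We continue to condition on the true labels.

\subsection{Derivation of the global iteration}
\label{app:iteration}

\begin{proof}[Proof of Lemma~\ref{lmm:iteration}]
Let $\Gamma_i=\frac\eta{n_i}X_iX_i^\top$, whose eigenvalues lie in $[0,\gamma]$. A gradient step adds $\frac\eta{n_i}X_i^\top(y_i-X_i\vartheta)$ to $\vartheta$, and so multiplies the residual $y_i-X_i\vartheta$ by $I-\Gamma_i$. The proximal point $\vartheta'$ satisfies $\vartheta'=\vartheta+\frac\eta{n_i}X_i^\top(y_i-X_i\vartheta')$, so its residual is $(I+\Gamma_i)^{-1}(y_i-X_i\vartheta)$. In both cases the whole local update adds $\frac\eta{n_i}X_i^\top P_i(y_i-X_i\vartheta)$, where $P_i=F(\Gamma_i)$ and
\[
F(x)=\sum_{l=0}^{s-1}(1-x)^l\ \text{ (FedAvg)},\qquad F(x)=\frac1{1+x}\ \text{ (FedProx)}.
\]
Averaging with weights $n_i/N$ gives the formula for $\theta_j^+$. On $[0,\gamma]$, the function $F$ is nonincreasing from $s$ to $s/\kappa$, and $xF(x)\le1$. The matrix inequalities follow, because $\frac\eta{n_i}X_i^\top P_iX_i$ and $\Gamma_iP_i$ have the same nonzero eigenvalues.
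\end{proof}

\subsection{Convergence analysis of Phase~\ref{phase:two}}
\label{app:convergence}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The hypothesis gives $\sqrt{d/N}\le c_1\rho$, and hence $N_j\ge d/c_1^2$. By \eqref{eq:bernstein-net}, $\norm{X_{I_j}^\top X_{I_j}/N_j-\Sigma_j}\le\alpha/2$ for all $j$, except with probability $ke^{-d}$. Lemma~\ref{lmm:iteration} then gives $2rI\preceq K_j\preceq I$. In particular, $r\le1/2$.

Now condition on the features. For a unit vector $u$, the sum $\sum_{i\in I_j}\ip{P_iX_iu}{\zeta_i}$ is linear in the noise, with a coefficient vector of norm at most $s\norm{X_{I_j}}\lesssim s\sqrt N$. By Hoeffding's inequality and a union bound over $u\in\calN_d$, except with probability $ke^{-d}$,
\[
\Big\lVert\sum_{i\in I_j}X_i^\top P_i\zeta_i\Big\rVert\lesssim s\sigma\sqrt{dN}\qquad\text{for all }j\in[k].
\]

Assume these two events and that of Lemma~\ref{lmm:subsets}, none of which refers to $\theta$. If $\delta\le\epsilon_0$, then \eqref{eq:evolution} and Lemma~\ref{lmm:clustering} give, for a constant $C_1$,
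\[
\max_j\norm{\theta_j^+-\theta_j^*}\le(1-2r)\delta+C_1s\eta\omega(\sigma+\delta).
\]
We have $s\eta\omega\le4c_1r/\alpha$ and $\sigma\lesssim1$. So for small $c_1$, both $C_1s\eta\omega\le r$ and $C_1s\eta\sigma\omega\le r\epsilon_0$ hold, and
\[
\max_j\norm{\theta_j^+-\theta_j^*}\le(1-r)\delta+C_1s\eta\sigma\omega\le\epsilon_0 .
\]
As $\epsilon_0<1/2$, the identity remains the optimal permutation. The theorem follows by induction on $t$.
\end{proof}

\subsection{The label of a single client}
\label{app:client}

\begin{lemma}
\label{lmm:client}
Apply rule \eqref{eq:label} to a list of models $\theta$ and to a fixed set of $n$ data points of one client. Let $\delta=\max_j\norm{\theta_j-\theta_j^*}$.
\begin{enumerate}
\item[(a)] For each fixed $\theta$ with $\delta\le\epsilon_0$, the label is correct with probability at least $1-3ke^{-c_0n}$.
\item[(b)] With probability at least $1-3ke^{-c_0n}$, the label is correct simultaneously for all $\theta$ with $\delta\le\epsilon_0(1\wedge\sqrt{n/d})$.
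\end{enumerate}
\end{lemma}

\begin{proof}
Regard the $n$ points as a client with feature matrix $X$. By \eqref{eq:correct} and Lemma~\ref{lmm:margin}, it suffices to show that $\max_j\norm{Xh_j}^2\le\mu^2n=36L^2\epsilon_0^2n$, except with probability $ke^{-n}$. For a unit vector $u$ and $t\ge0$, \eqref{eq:mgf} and Markov's inequality give
\[
\Prob\big(\norm{Xu}^2>L^2(2n+t)\big)\le e^{-n-t}.
\]
For (a), use $t=0$ in the directions of $h_1,\dots,h_k$. For (b), use $t=3d$ at every $u\in\calN_d$. Except with probability $e^{-n}$, this gives $\norm X^2\le4L^2(2n+3d)$, and hence $\norm X^2\delta^2\le20L^2\epsilon_0^2n$.
\end{proof}

\section{Standard concentration inequalities}
\label{app:tools}

For $p\in\{1,2\}$, let $\norm Z_{\psi_p}=\inf\{t>0:\E\exp(|Z|^p/t^p)\le2\}$. Then $\norm{ZZ'}_{\psi_1}\le\norm Z_{\psi_2}\norm{Z'}_{\psi_2}$. We use three facts from \cite[Sections 2.6--2.8, 4.2 and 4.4]{Ver18}, in which $c$ is an absolute constant.
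\begin{itemize}
\item \emph{Nets.} For every $p\ge1$ there is a set $\calN_p$ of at most $9^p$ unit vectors in $\R^p$, such that $\norm A\le2\max_{u\in\calN_p,v\in\calN_q}u^\top Av$ for all $A\in\R^{p\times q}$.
\item \emph{Hoeffding's inequality.} If $Z_1,\dots,Z_n$ are independent and centered with $\norm{Z_a}_{\psi_2}\le\Lambda$, then $\Prob(|\sum_aw_aZ_a|>t\Lambda\norm w)\le2e^{-ct^2}$ for all $w\in\R^n$ and $t>0$.
\item \emph{Bernstein's inequality.} If $Z_1,\dots,Z_n$ are independent with $\norm{Z_a}_{\psi_1}\le\Lambda$, then for $0<t\le\Lambda$ we have $\Prob(|\frac1n\sum_a(Z_a-\E Z_a)|\ge t)\le2e^{-cnt^2/\Lambda^2}$.
\end{itemize}
Let $Z_1,\dots,Z_n$ now be independent $p\times q$ matrices with $\norm{u^\top Z_av}_{\psi_1}\le\Lambda$ for all unit vectors $u,v$. Bernstein's inequality and a union bound over $\calN_p\times\calN_q$ give
\begin{equation}
\label{eq:bernstein-net}
\Prob\Big(\Big\lVert\frac1n\sum_{a=1}^n(Z_a-\E Z_a)\Big\rVert\ge t\Big)\le2\cdot9^{p+q}e^{-cnt^2/\Lambda^2}\qquad\text{for }0<t\le\Lambda .
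\end{equation}

\end{document}
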